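\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tq}{{\tilde q}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\e}{\mathrm{e}}

\title{\Large\bf Observer-less Input-to-State Stable Tracking\\ of Fully Actuated Lagrangian Systems\\ with Unmeasured Actuator Chains of Any Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a fully actuated Lagrangian system, possibly lossless, that is driven through $m\ge0$ integrators with Lipschitz triangular couplings. Only positions are measured. We show that a cascade of approximate differentiators with one scalar dynamic gain, added to the feedforward input of a bounded reference, makes the closed loop uniformly globally asymptotically stable and globally input-to-state stable with respect to matched and unmatched disturbances. The exponential rate can be assigned, with an overshoot that depends nonlinearly on the initial state. We also construct a strict, locally Lipschitz Lyapunov function. No growth condition in the position is placed on the inertia, Coriolis or potential terms. The feedback needs a rough approximation of the inertia matrix, and gains that are large relative to bounds on the model. Under the uniform bounds customary in robotics it needs those bounds only, and it tolerates measurement noise below a threshold that is independent of the initial state and of the disturbances. An example shows that the noise must be restricted and that the fixed-gain observer-less controllers proposed earlier are not globally stabilizing in general.
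\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns systems of the form
\begin{subequations}\label{plant}
\begin{align}
D(q)\ddot q+C(q,\dot q)\dot q+g(q)&=\xi_1+f_0(q,\dot q)+d_0,\\
\dot\xi_i&=\xi_{i+1}+f_i(q,\dot q,\xi_1,\dots,\xi_i)+d_i,\qquad 1\le i\le m,
\end{align}
\end{subequations}
in which $q\in\R^n$ is the position, $\xi_1,\dots,\xi_m\in\R^n$ are actuator states and $\xi_{m+1}:=u$ is the control input. As usual, $D$ is the inertia matrix, $C$ the Coriolis matrix and $g$ the potential force. The couplings $f_i$ may be zero, and $d=(d_0,\dots,d_m)$ is an unknown disturbance. The relative degree from $u$ to $q$ is $m+2$; for $m=0$ the input is the force itself.

The aim is to track a bounded reference using measurements of $q$ alone. We ask for uniform global asymptotic stability of the whole closed loop, controller states included, and for input-to-state stability (ISS) with respect to $d$. The difficulty is that the Coriolis force is quadratic in the unmeasured velocity. For a double integrator this is the critical growth: beyond it, global stabilization by continuous output feedback may be impossible \cite{MPD}.

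For $m=0$, one line of work replaces the velocity by an approximate, or dirty, derivative of the position. This gives global regulation \cite{BN,Kelly} and semiglobal tracking \cite{LO}. Global tracking was obtained for one degree of freedom in \cite{L96}. Nunes and Hsu \cite{NH} obtained global tracking and ISS for robots with natural damping. A second line of work uses velocity observers built on the model, such as that of \cite{AOV}. It gives global exponential tracking for $m=0$ \cite{MD12,ROS}; Romero, Ortega and Sarras \cite{ROS} need no friction and allow unbounded inertia. Malagari and Driessen \cite{MD13} treat revolute robots with DC motors, a case with $m=1$, from link positions alone, by means of an observer and a discontinuous input. Recent prescribed-performance designs such as \cite{GPK} allow model uncertainty but impose conditions on the initial errors.

Our starting point is the paper of Lor\'{\i}a \cite{L13}.\footnote{See also the later article \cite{L16}. Our comments and the numbering we quote refer to \cite{L13}.} Its Theorem~4 asserts uniform global asymptotic stability for $m=0$ with a fixed linear filter, for bounded inertia and Coriolis coefficients. Its Theorems~5 and~6 assert the same for $m\ge1$, when the $\xi_i$ are measured and the reference solves the unforced equation. Global ISS and the construction of a strict Lyapunov function are left there as open problems.

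We keep the cascade of approximate differentiators of \cite{L13}, but let one scalar state set its bandwidth. For sufficiently large gains, Theorem~\ref{thm:main} gives uniform global asymptotic stability, global ISS and a strict Lyapunov function for every $m$. The actuator states are not measured, the reference is any bounded motion of the plant, and the uniform bounds on the model are dropped. If those bounds do hold, Theorem~\ref{thm:noise} adds global robustness to small measurement noise. We know of no published result that gives ISS for this class of systems, or a valid global result for general $m$. The price is a nonlinear controller, and some such price has to be paid. We show that Theorems~4 and~5 of \cite{L13} are false as stated, and that ISS is in general out of reach of stable linear filters.

The controller borrows from high-gain theory. Compensators parameterized by one adapted gain go back to Mareels \cite{Mareels}, and a dead zone in the adaptation is used against noise in \cite{IR}. Riccati-type gain dynamics, the use of the growth of the gain as damping, and coupled Lyapunov inequalities come from \cite{Praly,PJ,KK}. Those three works assume growth that is linear in the unmeasured states of the chain, and the homogeneous designs of \cite{APA} cover powers below the critical one. The step that we add is Lemma~\ref{lem:S}. It handles the quadratic terms by combining conservation of energy with the fact that a fast motion cannot stay hidden from the filters.

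Section~\ref{sec:prel} fixes the terminology. Section~\ref{sec:main} contains the main theorem and its proof, and Section~\ref{sec:noise} treats noise. Counterexamples and open problems are in Section~\ref{sec:disc}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|$ for the essential supremum of a signal, and $s_+:=\max\{s,0\}$. The classes $\Kinf$ and $\mathcal{KL}$ have their usual meaning. Disturbances and noise are measurable and bounded, solutions are locally absolutely continuous, and differential relations hold almost everywhere.

We use the following fact without further mention. A nonnegative, locally absolutely continuous function $v$ has $\dot v=0$ at almost every time at which $v=0$. Hence an upper bound on $\dot v$ that is nonnegative at those times needs to be checked only where $v>0$.

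\begin{definition}[Input-to-state stability \cite{Sontag}]
The system $\dot x=f(t,x,d)$ is ISS if there are $\beta_\circ\in\mathcal{KL}$ and $\sigma\in\Kinf$ such that all solutions exist for $t\ge t_\circ$ and satisfy
$|x(t)|\le\beta_\circ(|x(t_\circ)|,t-t_\circ)+\sigma(\|d\|)$.
\end{definition}

For $d=0$ this estimate is uniform global asymptotic stability of the origin.

\begin{definition}[Strict ISS Lyapunov function]
A locally Lipschitz function $V(t,x)$ is a strict ISS Lyapunov function with rate $\lambda_\circ>0$ if, for some $\Psi,\sigma\in\Kinf$, we have $\Psi^{-1}(|x|)\le V(t,x)\le\Psi(|x|)$ and, along all solutions, $\dot V\le-\lambda_\circ V+\sigma(|d|)$.
\end{definition}

\section{Systems with relative degree $m+2$}\label{sec:main}

\subsection{Problem statement and solution}

\begin{assumption}\label{ass1}\
\begin{enumerate}
\item $D$ is of class $\mathcal C^1$, and $D(q)$ is symmetric and positive definite for each $q$.
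\item $C(q,y)$ is locally Lipschitz and linear in $y$, and $\dot D-2C(q,\dot q)$ is skew-symmetric.
\item $g$ and the $f_i$ are locally Lipschitz. Each $f_i$ is globally Lipschitz in its arguments other than $q$, uniformly for $q$ in compact sets.
\item A locally Lipschitz matrix function $B$ and numbers $\mu_m,\mu_M>0$ are known such that $G:=D(q)^{-1}B(q)$ satisfies, for all $q$,
\begin{equation}\label{G}
|G|\le\mu_M,\qquad y^\top Gy\ge\mu_m|y|^2\quad\forall\,y\in\R^n.
\end{equation}
\end{enumerate}
\end{assumption}

Item 4 always holds with $B=D$. The couplings $f_i$ accommodate viscous friction of either sign, motor electrical dynamics and linear elastic transmissions. The next hypothesis is optional in this section.

\begin{assumption}[Uniform bounds]\label{ass2}
There are $d_m,d_M,k_c,k_v>0$ such that $g$ and the $f_i$ are globally Lipschitz with constant $k_v$ and, for all $q,\bar q,y$,
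\[
d_mI\le D(q)\le d_MI,\qquad |C(q,y)|\le k_c|y|,\qquad |C(q,y)-C(\bar q,y)|\le k_c|q-\bar q||y|.
\]
In this case we take $B=I$, $\mu_m=1/d_M$ and $\mu_M=1/d_m$.
\end{assumption}

\begin{definition}[Admissible reference]
Given $k_\delta>0$, an admissible reference is a solution $(q_d,\xi_d)$ of \eqref{plant} on $[0,\infty)$, with $d=0$ and a continuous input $u_d$, such that $|q_d|$, $|\dot q_d|$, $|\ddot q_d|$ and $|\xi_{d1}|,\dots,|\xi_{dm}|$ never exceed $k_\delta$.
\end{definition}

If the model is of class $\mathcal C^m$, every bounded $q_d$ with $m+2$ bounded continuous derivatives is admissible for some $k_\delta$: one solves \eqref{plant} successively for $\xi_{d1},\dots,\xi_{dm},u_d$.

Let $\tq:=q-q_d$ and $\tilde\xi_i:=\xi_i-\xi_{di}$. The controller has states $z_0,\dots,z_m\in\R^n$ and $L\in(L_0/2,\infty)$, and is given by
\begin{subequations}\label{ctrl}
\begin{align}
\vartheta_0&=z_0+a_0L\tq, & \dot z_0&=-a_0L(\vartheta_0-2\lambda\tq)-a_0\dot L\tq,\label{ctrl:a}\\
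\vartheta_i&=a_iL(\vartheta_{i-1}-z_i), & \dot z_i&=\vartheta_i,\qquad 1\le i\le m,\label{ctrl:b}\\
\dot L&=-\lambda(L-L_0)+\kappa L^2, & \kappa&=\bigg(\gamma(q)\bigg[\frac{|\tq|^2}{L^2}+\sum_{i=0}^m\frac{|\vartheta_i|^2}{L^{2i+2}}\bigg]-1\bigg)_{\!+},\label{ctrl:c}\\
u&=u_d-B(q)\sum_{i=0}^mk_iL^{m+1-i}\vartheta_i.\label{ctrl:d}
\end{align}
\end{subequations}
In \eqref{ctrl:a}, $\dot L$ stands for the expression in \eqref{ctrl:c}, so no signal is differentiated. Since $\dot\vartheta_0=a_0L(\dot\tq+2\lambda\tq-\vartheta_0)$, the signal $\vartheta_0$ is a filtered version of $\dot\tq+2\lambda\tq$. Each further $\vartheta_i$ is a dirty derivative of $\vartheta_{i-1}$. The closed-loop state is
\[
x:=(\tq,\ \dot\tq,\ \tilde\xi_1,\dots,\tilde\xi_m,\ z_0,\dots,z_m,\ L-L_0).
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass1} hold, and let $m\ge0$, $k_\delta>0$, $\lambda>0$ and $\ep\in(0,1]$ be given. There exist positive gains $a_i,k_i$ that depend only on $(m,\mu_m,\mu_M)$, a number $L^*$ and a continuous function $\gamma^*$ with the following property. For each $L_0\ge L^*$ and each locally Lipschitz $\gamma\ge\gamma^*$ there are $\sigma_1,\sigma_2\in\Kinf$, with $\sigma_1(s)=O(s)$ as $s\to0$, such that for every admissible reference:
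\begin{enumerate}
\item all solutions of \eqref{plant}, \eqref{ctrl} exist for $t\ge t_\circ$ and satisfy
\begin{equation}\label{iss}
|x(t)|\le\sigma_1(|x(t_\circ)|)\,\e^{-\lambda(t-t_\circ)/4}+\sigma_2(\|d\|);
\end{equation}
\item with $\chi(s):=\max\{\ep s,(\ep s)^{2m+2}\}$, the position error satisfies
\begin{equation}\label{pos}
|\tq(t)|\le\sigma_1(|x(t_\circ)|)\,\e^{-\lambda(t-t_\circ)/2}+\chi(\|d\|);
\end{equation}
\item the function $V$ constructed in \eqref{V} below is a strict ISS Lyapunov function with rate $\lambda/4$.
\end{enumerate}
If Assumption~\ref{ass2} also holds, then $\gamma^*$ is a constant, and $\gamma^*$ and $L^*$ depend on the plant only through $m,d_m,d_M,k_c,k_v$.
\end{theorem}

\begin{remark}\label{rem:L}
The half-line in which $L$ evolves is only a choice of coordinate. Put $L=L_0(1+\e^\varpi)/2$ with $\varpi\in\R$. From \eqref{ctrl:c},
\[
L(t)-L_0\ge(L(t_\circ)-L_0)\,\e^{-\lambda(t-t_\circ)}.
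\]
Hence $L$ stays away from $L_0/2$ and, by concavity of the logarithm,
$-|\varpi(t_\circ)|\e^{-\lambda(t-t_\circ)}\le\varpi(t)\le2|L(t)-L_0|/L_0$.
With $\varpi$ in place of $L-L_0$, an estimate of the form \eqref{iss} therefore holds on a full Euclidean state space.
\end{remark}

Some consequences and limits of the theorem are as follows.
\begin{itemize}
\item For $d=0$ the origin is uniformly globally asymptotically stable. It is exponentially stable on every compact set, with a rate that does not depend on the set. We do not claim that $\sigma_1$ is globally linear.
\item The inertia may be unbounded or may degenerate at infinity, and $g$ may grow at any rate.
\item Under Assumption~\ref{ass2} the exact model enters only through $u_d$. If $u_d$ is bounded and is left out of \eqref{ctrl:d}, it acts as a disturbance. By \eqref{pos}, the bounds alone then suffice for global tracking with any prescribed accuracy.
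\item Near the origin $\kappa=0$. For constant $B$ and $L=L_0$, the feedback there is linear and time-invariant.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}

We rescale the state by powers of $L$, so that growth of $L$ appears as damping. Lemma~\ref{lem:lin} selects $a_i$ and $k_i$. Lemmas~\ref{lem:F} and~\ref{lem:S} construct a Lyapunov function for the rescaled state. We then fix $\gamma^*$ and $L^*$, and Lemma~\ref{lem:V} accounts for $\tq$ and $L$.

We always take $L_0\ge2$, so $L>1$. The letter $K$ denotes a positive continuous function of $q$ that may change from one occurrence to the next; a subscript fixes it. It may depend on the plant and on $k_\delta,\lambda,\mu_m,\mu_M,a_i,k_i$. It never depends on $L_0$, $\gamma$, $\ep$, the reference, the disturbance or the solution. Under Assumption~\ref{ass2}, every $K$ is a constant that depends on the plant only through $m$ and the bounds.

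\subsubsection*{The closed-loop equations}

Let $s:=\dot\tq+2\lambda\tq$ and $\tilde\xi_{m+1}:=u-u_d$. Let $\tilde f_i$ be the difference between the values of $f_i$ on the solution and on the reference. Then
\[
D(q)\dot s+C(q,\dot q)s=\tilde\xi_1+\Delta_0,\qquad \dot{\tilde\xi}_i=\tilde\xi_{i+1}+\Delta_i\quad(1\le i\le m),
\]
where $\Delta_i=d_i+\tilde f_i$ for $i\ge1$, and
\begin{align*}
\Delta_0={}&d_0+\tilde f_0-[g(q)-g(q_d)]-[D(q)-D(q_d)]\ddot q_d-[C(q,\dot q)-C(q_d,\dot q_d)]\dot q_d\\
&+2\lambda[D(q)\dot\tq+C(q,\dot q)\tq].
\end{align*}
Assumption~\ref{ass1} and the boundedness of the reference give
\begin{equation}\label{Delta}
|\Delta_i|\le K(1+|\tq|)\Big(|\tq|+|s|+\sum_{j=1}^i|\tilde\xi_j|\Big)+|d|,\qquad 0\le i\le m.
\end{equation}
For $1\le i\le m$ define
\begin{equation}\label{scaled}
y_0:=\frac sL,\quad y_i:=\frac{D(q)^{-1}\tilde\xi_i}{L^{i+1}},\quad
\theta_0:=\frac{z_0}L+a_0\tq,\quad \eta_i:=\frac{z_i}{L^i},\quad \theta_i:=a_i(\theta_{i-1}-\eta_i).
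\end{equation}
Then $\theta_i=\vartheta_i/L^{i+1}$ for $0\le i\le m$. Set $y:=(y_0,\dots,y_m)$, $\theta:=(\theta_0,\dots,\theta_m)$ and
\[
X:=(y,\theta_0,\eta_1,\dots,\eta_m),\qquad \omega:=\dot L/L^2,\qquad \varrho:=(1+|\tq|)/L.
\]
The vectors $\theta$ and $(\theta_0,\eta_1,\dots,\eta_m)$ are related by an invertible linear map. Throughout Sections~\ref{sec:main} and~\ref{sec:noise}, a prime denotes $L^{-1}\,d/dt$.

Let $A=A(G)$ be the matrix of the linear system
\begin{equation}\label{A}
y_i'=y_{i+1}\ \ (i<m),\qquad y_m'=-G\sum_{i=0}^mk_i\theta_i,\qquad \theta_0'=a_0(y_0-\theta_0),\qquad \eta_i'=\theta_i.
\end{equation}
Let $\Lambda$ be the diagonal matrix that multiplies $y_i$ by $i+1$, $\theta_0$ by $1$ and $\eta_i$ by $i$. Differentiating \eqref{scaled} we obtain
\begin{equation}\label{X}
X'=AX-\omega\Lambda X+N+\Pi+p.
\end{equation}
Here $N$ and $\Pi$ have only $y$-components. The quadratic terms are
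\begin{equation}\label{N}
N_0=-D^{-1}C(q,q')y_0,\qquad N_i=-D^{-1}D'y_i\ \ (i\ge1),\qquad D'=C(q,q')+C(q,q')^\top.
\end{equation}
The remaining terms $D^{-1}\Delta_i/L^{i+2}$ are split between $\Pi$ and $p$ according to \eqref{Delta}. Since $q'=y_0+(\dot q_d-2\lambda\tq)/L$ and $|L-L_0|\le L$, we have
\begin{equation}\label{bounds}
|N_i|\le K|q'||y_i|,\qquad |\Pi_i|\le K\varrho\sum_{j=0}^i|y_j|,\qquad |q'|\le|y_0|+K\varrho,\qquad |\omega-\kappa|\le\frac\lambda L\le\lambda\varrho,
\end{equation}
and
\begin{equation}\label{p}
|p|\le K\big(\varrho|\tq|/L+|d|/L^2\big).
\end{equation}

\subsubsection*{The linear part}

The following is a version, for our filter and an uncertain $G$, of the coupled Lyapunov inequalities of \cite{Praly,KK}.

\begin{lemma}\label{lem:lin}
There are $a_i,k_i>0$, a number $c\in(0,1]$ and a quadratic form $W(X)\ge|X|^2$, depending only on $(m,\mu_m,\mu_M)$, such that for every $G$ satisfying \eqref{G},
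\begin{equation}\label{coupled}
\nabla W\cdot A(G)X\le-cW,\qquad \nabla W\cdot\Lambda X\ge cW.
\end{equation}
\end{lemma}

\begin{proof}
Call a pair $(A,\Lambda)$ \emph{good} if \eqref{coupled} holds, uniformly in $G$, for some positive definite quadratic form and some $c>0$. This property is invariant under constant linear changes of coordinates.

\emph{Extension step.} Let $(A,\Lambda)$ be good, with state $X$ and form $W$. Append a variable $v\in\R^n$ and consider the pair
\[
(X,v)\mapsto(AX+R_1v,\ R_2X+R_3v-aG_0v),\qquad (X,v)\mapsto(\Lambda X,\ R_4X+jv).
\]
Here $j\ge1$, $G_0$ is $I$ or $G$, and the matrices $R_1,\dots,R_4$ are bounded independently of $a$ and $G$. The derivative of $W+\epsilon|v|^2$ along the second field is at least $cW+2\epsilon|v|^2-2\epsilon|R_4||X||v|$. Fix $\epsilon>0$ so small that this is positive definite. The derivative along the first field is then at most
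\[
-cW+\bar c\,|X||v|+\big(\bar c-2\epsilon a\min\{1,\mu_m\}\big)|v|^2,
\]
with $\bar c$ independent of $a$. So the extended pair is good for all large $a$.

\emph{Choice of the $k_i$.} Let $\ell_0:=y_0$ and $\ell_i:=y_i+b_{i-1}\ell_{i-1}$. Let $\Sigma_i$ be the system in $(y_0,\dots,y_i)$ given by $y_j'=y_{j+1}$ for $j<i$ and $y_i'=-b_iG_0\ell_i$, where $G_0=I$ if $i<m$ and $G_0=G$ if $i=m$. We pair each system with the restriction of $\Lambda$ to its variables.

The system $\Sigma_0$ is good for $b_0=1$. The system $\Sigma_i$ extends $\Sigma_{i-1}$, with $v=\ell_i$ and $a=b_i$. Indeed, $y_{i-1}'=-b_{i-1}\ell_{i-1}+v$ and $v'=-b_iG_0v+b_{i-1}\ell_{i-1}'$, while the derivative of $v$ along $\Lambda$ is $(i+1)v$ plus a linear function of $y_0,\dots,y_{i-1}$. Choosing $b_1,\dots,b_m$ in turn makes $\Sigma_m$ good. Put $k_i:=b_ib_{i+1}\cdots b_m$, so that $b_m\ell_m=\sum_ik_iy_i$.

\emph{Choice of the $a_i$.} For $0\le j\le m$, let $T_j$ be the system in $(y,\eta_{j+1},\dots,\eta_m)$ obtained from \eqref{A} by setting $\theta_i:=y_i$ for $i\le j$ and $\theta_i:=a_i(\theta_{i-1}-\eta_i)$ for $i>j$. Let $T_{-1}$ be \eqref{A} itself. Then $T_m=\Sigma_m$.

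The system $T_{j-1}$ extends $T_j$, with $v=\theta_j-y_j$ and $a=a_j$. Indeed, the old variables obey the equations of $T_j$ with $\theta_j=y_j+v$, and $v'=-a_jv-y_j'$. The derivative of $v$ along $\Lambda$ is $jv-y_j$ if $j\ge1$, and $v$ if $j=0$. Choosing $a_m,\dots,a_0$ in turn makes \eqref{A} good. Finally, multiply $W$ by a constant and decrease $c$ if necessary.
\end{proof}

\subsubsection*{A bounded corrector}

Because of $N$, the form $W$ is useful only for small $X$. For large $X$ we rely on the damping $-\kappa\Lambda X$, but $\kappa$ depends only on measured signals. The next lemma expresses that the first state of an integrator chain cannot remain small while the others are large. It is in the spirit of the derivative bounds of \cite{Hartman}. Its cross terms are of the kind used in \cite{MM,Villani}, normalized here by a homogeneous gauge.

Let $r:=m+1$, $l:=2\,r!$ and $\zeta=(\zeta_0,\dots,\zeta_r)\in(\R^n)^{r+1}$. Write $\partial_i$ for the gradient in $\zeta_i$, and set
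\[
M(\zeta):=\Big(1+\sum_{i=1}^r|\zeta_i|^{l/i}\Big)^{1/l},\qquad \cL:=\sum_{i=0}^{r-1}\zeta_{i+1}\cdot\partial_i .
\]

\begin{lemma}\label{lem:F}
There are a smooth function $F(\zeta)$ and a constant $c_F$, depending only on $r$, such that
\begin{gather}
|F|\le c_F,\qquad |\partial_iF|\le\frac{c_F}{M^{i+1}}\quad(0\le i\le r),\qquad \sum_{i=0}^r|\zeta_i||\partial_iF|\le\frac{c_F}M,\label{F1}\\
\cL F\le-\min\{1,|\zeta|^2\}+c_F|\zeta_0|^2.\label{F2}
\end{gather}
\end{lemma}

\begin{proof}
The exponents $l/i$ are even integers, so $M$ is smooth. For $i\ge1$ we have $|\zeta_i|\le M^i$ and $|\partial_iM|\le M^{1-i}$. Hence $|\cL M|\le rM^2$. With $R\ge1$ to be chosen and $\pi_i:=2^{i^2}$, put
\[
Y_0:=\frac{\zeta_0}{\sqrt{1+|\zeta_0|^2}},\qquad Y_i:=\frac{\zeta_i}{(RM)^i}\ \ (1\le i\le r),\qquad Y_{r+1}:=0,
\]
\[
F_0:=-\frac1{RM}\sum_{i=1}^r\pi_iY_{i-1}^\top Y_i .
\]
All $|Y_i|$ are at most $1$. The Jacobian $J$ of $Y_0$ is symmetric, with eigenvalues among $(1+|\zeta_0|^2)^{-1/2}$ and $(1+|\zeta_0|^2)^{-3/2}$. Thus $|J|\le1$, $|\zeta_0||J|\le1$ and $|I-J|\le\frac32|\zeta_0|^2$. These bounds and the product rule give \eqref{F1} for $F_0$, with a constant that depends on $r$ and $R$.

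Direct differentiation gives
\[
\cL F_0=-\sum_{i=1}^r\pi_i\big(|Y_i|^2+Y_{i-1}^\top Y_{i+1}\big)+2Y_1^\top(I-J)Y_1+\frac{\cL M}{RM^2}\sum_{i=1}^r2i\,\pi_iY_{i-1}^\top Y_i .
\]
Since $\pi_{i-1}\pi_{i+1}=4\pi_i^2$, we have
\[
\pi_i|Y_{i-1}||Y_{i+1}|\le\tfrac14\big(\pi_{i-1}|Y_{i-1}|^2+\pi_{i+1}|Y_{i+1}|^2\big).
\]
So the first term of $\cL F_0$ is at most $-\sum_{i\ge1}|Y_i|^2+\frac14|Y_0|^2$. The second is at most $3|\zeta_0|^2$. Fix $R$ so large that the third is at most $\frac12\sum_{i\ge0}|Y_i|^2$. Then
\[
\cL F_0\le-\tfrac12\sum_{i\ge1}|Y_i|^2+4|\zeta_0|^2 .
\]
If $|\zeta_i|\le1$ for all $i\ge1$, then $M^l\le r+1$. Otherwise, the index $i\ge1$ that maximizes $|\zeta_i|^{1/i}$ satisfies $M^l\le(r+1)|\zeta_i|^{l/i}$, so $|Y_i|\ge R^{-r}/(r+1)$. In both cases
\[
\sum_{i\ge1}|Y_i|^2\ge\frac{R^{-2r}}{(r+1)^2}\min\Big\{1,\sum_{i\ge1}|\zeta_i|^2\Big\}.
\]
Therefore $F:=2(r+1)^2R^{2r}F_0$ satisfies \eqref{F1} and \eqref{F2} for a suitable $c_F$.
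\end{proof}

\subsubsection*{A Lyapunov function for the rescaled state}

Set $c_0:=c/32$ and $\beta:=1/(2m+2)$.

\begin{lemma}\label{lem:S}
There is a locally Lipschitz function $S(q,X)$, independent of $L_0$ and $\gamma$, such that $|X|\le S\le K(|X|+|X|^2)$ and the following holds. Whenever \eqref{X}--\eqref{bounds} hold, with any $\kappa\ge0$ and any $p$,
\begin{equation}\label{S}
S'\le\big[-4c_0(1+\kappa)+K(|\theta|+|\theta|^2+\varrho)\big]S+K\min\big\{1+S,\ (1+|\theta|)(1+S^{1-\beta})\big\}|p| .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $X\ne0$. For a function $h(q,X)$, let $h^\circ:=h'-\nabla_Xh\cdot p$ be its derivative with $p$ left out.

\emph{Step 1: the energy.} By \eqref{bounds} and \eqref{coupled},
\[
W^\circ\le-c(1+\kappa)W+K|X|^3+K\varrho W .
\]
Define
\[
E:=y_0^\top D(q)y_0+\sum_{i=1}^m|D(q)y_i|^2+|\theta_0|^2+\sum_{i=1}^m|\eta_i|^2 .
\]
Then $|X|^2/K\le E\le K|X|^2$ and $\nabla_XE\cdot\Lambda X\ge2E$. By \eqref{N},
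\begin{equation}\label{cancel}
y_0^\top D'y_0+2y_0^\top DN_0=0,\qquad D'y_i+DN_i=0\quad(i\ge1).
\end{equation}
So $N$ cancels the dependence of $E$ on $q$, and no cubic term appears:
\[
E^\circ\le(K-2\kappa+K\varrho)E .
\]
Let $U:=W+E^2$. Young's inequality gives $K|X|^3\le\frac c2W+KE^2$, and therefore
\[
U^\circ\le-\tfrac c2(1+\kappa)U+KE^2+K\varrho U.
\]
Since $E^2/U\le K\min\{1,|X|^2\}$ and $|X|^2\le|y|^2+K|\theta|^2$, there is a function $K_1$ such that
\begin{equation}\label{logU}
(\log U)^\circ\le-\tfrac c2(1+\kappa)+K_1\min\{1,|y|^2\}+K(|\theta|^2+\varrho).
\end{equation}

\emph{Step 2: the corrector.} We now remove the term containing $K_1$. Let $\ep_0:=c/(4rc_F)$, and fix a $\mathcal C^1$ function $b(q)\ge\max\{1,K_1(q)/\ep_0\}$. For a positive $\mathcal C^1$ function $\delta(q)$ to be chosen, put
\[
\zeta_0:=\frac{\theta_0}{a_0\delta},\qquad \zeta_i:=\frac{y_{i-1}}{\delta b^i}\ \ (1\le i\le r),\qquad \phi(q,X):=\ep_0F(\zeta).
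\]
With $\zeta_{r+1}:=0$, equation \eqref{X} gives $\zeta_i^\circ=b\zeta_{i+1}+P_i+Q_i$ for $0\le i\le r$, where
\[
P_0=-\Big(\omega+\frac{\delta'}\delta\Big)\zeta_0,\qquad
P_i=-\Big(i\omega+\frac{\delta'}\delta+i\frac{b'}b\Big)\zeta_i+\frac{N_{i-1}}{\delta b^i}\quad(i\ge1),
\]
\[
Q_0=-\frac{\theta_0}\delta,\qquad Q_i=\frac{\Pi_{i-1}}{\delta b^i}\quad(1\le i<r),\qquad Q_r=\frac{\Pi_m-G\sum_jk_j\theta_j}{\delta b^r}.
\]
By \eqref{bounds} there is a function $K_2$, \emph{independent of $\delta$}, such that
\[
|P_i|\le\big[r|\omega|+(|\nabla\delta|/\delta+K_2)|q'|\big]|\zeta_i| .
\]
Choose $\delta$ so that
\begin{equation}\label{delta}
b\,(|\nabla\delta|+K_2\delta)\le1,\qquad \delta b^r\le1 .
\end{equation}
Under Assumption~\ref{ass2} we take $b$ and $\delta$ constant. In general we may take
\[
\delta(q):=\int_{\sqrt{1+|q|^2}}^\infty\e^{-\tau}\min_{|\bar q|\le\tau}\frac1{b(\bar q)^r(1+K_2(\bar q))}\,d\tau ,
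\]
for then both $\delta$ and $|\nabla\delta|$ are at most $b^{-r}(1+K_2)^{-1}$. From here on $K$ may depend on $b$ and $\delta$.

We have $|y_j|\le\delta b^{j+1}M^{j+1}$. Hence \eqref{bounds} gives $|q'|/M\le\delta b+K\varrho$ and $|Q_i|\le K|\theta|+K\varrho M^i$. By \eqref{F1} and \eqref{delta},
\[
\ep_0\sum_i|\partial_iF||P_i|\le\ep_0c_F(r\kappa+1)+K\varrho\le\tfrac c4(1+\kappa)+K\varrho,
\]
\[
\ep_0\sum_i|\partial_iF||Q_i|\le K(|\theta|+\varrho).
\]
Moreover $|\zeta|\ge|y|$ by \eqref{delta}, so \eqref{F2} gives $\ep_0b\,\cL F\le-K_1\min\{1,|y|^2\}+K|\theta|^2$. Adding these three bounds,
\begin{equation}\label{phi}
\phi^\circ\le-K_1\min\{1,|y|^2\}+\tfrac c4(1+\kappa)+K(|\theta|+|\theta|^2+\varrho).
\end{equation}

\emph{Step 3: the function $S$.} Define
\begin{equation}\label{Sdef}
S:=\sqrt{W+E^2}\;\e^{(1+\phi)/2}.
\end{equation}
This function is locally Lipschitz. Since $|\phi|\le1$, we have $\sqrt U\le S\le3\sqrt U$, which gives the stated bounds on $S$. Adding \eqref{logU} and \eqref{phi} and multiplying by $S/2$ shows that $S^\circ$ is bounded by the first term of \eqref{S}.

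It remains to bound $\nabla_XS$. By \eqref{F1}, and because $|X|^2\le KE\le KS$,
\[
|\nabla_XS|\le K(1+|X|)+KS/M\le K\big(1+S^{1/2}+S/M\big).
\]
This is at most $K(1+S)$. Also $1+|X|\le K(1+|\theta|)M^r$ and $S\le K(1+|X|)^2$. As $\beta=1/(2r)$, these give $S^\beta\le K(1+|\theta|)M$. Since $\beta\le\frac12$, we conclude that $|\nabla_XS|\le K(1+|\theta|)(1+S^{1-\beta})$ as well.
\end{proof}

\subsubsection*{Choice of $\gamma^*$ and $L^*$}

Let $H:=(|\tq|^2/L^2+|\theta|^2)^{1/2}$. By \eqref{p} and \eqref{S} there is a function $K_*\ge1$ such that
\begin{equation}\label{S2}
\dot S\le\big[-4c_0(1+\kappa)+K_*(H+H^2+\varrho+\varrho H)\big]LS+K_*\varrho|\tq|+\tfrac12w|d|(1+S^{1-\beta}),
\end{equation}
where $w:=2K_*(1+|\theta|)/L$. Define
\begin{equation}\label{tuning}
\ep_1:=\frac{c_0\min\{1,\lambda\ep\}}{128},\qquad \gamma^*:=\frac{K_*^2}{\ep_1^2},\qquad
L^*:=\max\Big\{2,\ \frac{2\lambda}{c_0},\ \max_{|q|\le k_\delta+1}\frac{K_*(q)}{\ep_1}\Big\},
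\end{equation}
and let $\gamma\ge\gamma^*$ and $L_0\ge L^*$. By \eqref{ctrl:c}, $1+\kappa=\max\{1,\gamma H^2\}$. In the next estimates we use only the weaker fact
\begin{equation}\label{H}
\sqrt\gamma\,H\le2\sqrt{1+\kappa}.
\end{equation}
It implies
\[
K_*H\le2\ep_1\sqrt{1+\kappa},\qquad H\le\sqrt{1+\kappa},\qquad K_*\varrho\le4\ep_1\sqrt{1+\kappa}.
\]
For the last inequality, note that $\varrho\le2H$ if $|\tq|\ge1$, while $K_*\varrho\le4K_*/L_0\le4\ep_1$ if $|\tq|\le1$. Since $12\ep_1\le c_0$, inequality \eqref{S2} becomes
\begin{equation}\label{S3}
\dot S\le(1+\kappa)\big(-3c_0LS+4\ep_1|\tq|\big)+\tfrac12w|d|(1+S^{1-\beta}),\qquad w\le16\ep_1(1+\kappa).
\end{equation}

\subsubsection*{A Lyapunov function for the whole state}

Fix $c_1$ such that $|\theta|\le c_1|X|$ and $c_1^2\ge1+\sum_{i=0}^m(a_0\cdots a_i)^2$. Let $c_2:=1/\lambda+2c_1$ and
\[
\alpha_1(\tau):=1+8c_2\max_{|q|\le k_\delta+\tau}\sqrt{\gamma(q)},\qquad
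\alpha_2(\tau):=2(1+c_1+c_1\tau)\max_{|q|\le k_\delta+\tau}K_*(q).
\]
Both functions are continuous and nondecreasing. Put $\alpha(\tau):=\int_0^\tau\alpha_1$. For $v_1,v_2\ge0$ define
\begin{equation}\label{V}
Z:=\Big(1+\frac{2\lambda}L\Big)v_1+\frac2{c_0}v_2,\qquad V:=\big(L_0+|L-L_0|\big)\,\e^{\alpha(Z)}-L_0,
\end{equation}
and $\cD:=\frac32\lambda v_1+2Lv_2$. The Lyapunov function of Theorem~\ref{thm:main} is $V$ with $v_1=|\tq|$ and $v_2=S$. Section~\ref{sec:noise} uses a different choice.

\begin{lemma}\label{lem:V}
Let $L>L_0/2$ satisfy $\dot L=-\lambda(L-L_0)+\kappa L^2$ with $\kappa\ge0$. Let $v_1,v_2\ge0$ be locally absolutely continuous, and suppose that
\begin{subequations}\label{hyp}
\begin{align}
&\dot v_1\le-2\lambda v_1+Lv_2,\label{hyp:a}\\
&\dot v_2\le(1+\kappa)(-2c_0Lv_2+4\ep_1v_1)+w|d|(1+v_2^{1-\beta}),\label{hyp:b}\\
&0\le w\le16\ep_1(1+\kappa),\qquad Lw\le\alpha_2(Z),\label{hyp:c}\\
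&L\le\tfrac14\alpha_1(Z)\cD\quad\text{whenever }\kappa>0.\label{hyp:d}
\end{align}
\end{subequations}
Then, for a function $\sigma\in\Kinf$ that depends only on $\alpha_1,\alpha_2,c_0,\ep$ and $m$,
\begin{equation}\label{concl}
Z(t)\le\max\big\{Z(t_\circ)\e^{-\lambda(t-t_\circ)/2},\ \chi(\|d\|)\big\},\qquad \dot V\le-\tfrac\lambda4V+\sigma(|d|).
\end{equation}
\end{lemma}

\begin{proof}
Since $L\ge\lambda/c_0\ge32\lambda$, we have $\cD\ge\lambda Z$. From \eqref{hyp:a} and $\dot L\ge\kappa L^2-\lambda L$ we get $\frac d{dt}(v_1/L)\le-\kappa v_1+v_2$. Put
\[
\Theta:=\frac2{c_0}w|d|(1+Z^{1-\beta}).
\]
Using $v_2\le Z$ and $8\ep_1/c_0\le\lambda/2$, we find
\[
\dot Z\le-2\lambda(1+\kappa)v_1+(L+2\lambda)v_2+(1+\kappa)\Big(-4Lv_2+\frac{8\ep_1}{c_0}v_1\Big)+\Theta\le-(1+\kappa)\cD+\Theta .
\]
If $Z\ge\chi(|d|)$, then $\ep|d|(1+Z^{1-\beta})\le2Z$. In that case \eqref{tuning} and \eqref{hyp:c} give $\Theta\le\frac12(1+\kappa)\lambda Z$. Let $\Theta_0:=\Theta$ when $Z<\chi(|d|)$, and $\Theta_0:=0$ otherwise. In both cases
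\begin{equation}\label{Zdot}
\dot Z\le-\tfrac12(1+\kappa)\cD+\Theta_0 .
\end{equation}
In particular $\dot Z\le-\lambda Z/2$ whenever $Z\ge\chi(\|d\|)$, which proves the first claim.

Let $\bar L:=L_0+|L-L_0|$. Then $L\le\bar L\le3L$ and $\dot{\bar L}\le-\lambda|L-L_0|+\kappa L\bar L$. By \eqref{hyp:d}, \eqref{Zdot} and the inequality $Z\alpha_1(Z)\ge\alpha(Z)$,
\[
\kappa L+\alpha_1(Z)\dot Z\le-\tfrac14\alpha_1(Z)\cD+\alpha_1(Z)\Theta_0\le-\tfrac\lambda4\alpha(Z)+\alpha_1(Z)\Theta_0 .
\]
Since $\alpha\e^\alpha\ge\e^\alpha-1$ and $V=|L-L_0|\e^\alpha+L_0(\e^\alpha-1)$, it follows that
\[
\dot V\le\e^{\alpha}\big[-\lambda|L-L_0|-\tfrac\lambda4L_0\alpha+\bar L\alpha_1\Theta_0\big]\le-\tfrac\lambda4V+3\e^\alpha\alpha_1L\Theta_0 .
\]
The last term vanishes unless $Z<\chi(|d|)$. By \eqref{hyp:c}, it is at most
\[
\sigma(|d|):=\frac6{c_0}\,|d|\,\Big[\e^{\alpha(\tau)}\alpha_1(\tau)\alpha_2(\tau)(1+\tau^{1-\beta})\Big]_{\tau=\chi(|d|)}.\qedhere
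\]
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
Take $v_1=|\tq|$ and $v_2=S$. Then \eqref{hyp:a} follows from $\dot\tq=-2\lambda\tq+Ly_0$ and $|y_0|\le S$. Conditions \eqref{hyp:b} and \eqref{hyp:c} follow from \eqref{S3}, together with $|q|\le k_\delta+Z$ and $|\theta|\le c_1Z$. If $\kappa>0$, then
\[
1<\sqrt\gamma\,H\le\sqrt\gamma\,\big(|\tq|/L+c_1S\big)\le c_2\sqrt\gamma\,\cD/L,
\]
which gives \eqref{hyp:d}. So \eqref{concl} holds on the maximal interval of existence.

We next compare $V$ with $|x|$. By \eqref{scaled} and \eqref{V},
\begin{equation}\label{compare}
|X|\le K|x|,\qquad |x|\le|L-L_0|+KL^{m+1}(|X|+|\tq|),\qquad |L-L_0|+Z\le V .
\end{equation}
We also have $|X|+|\tq|\le Z\le K(|x|+|x|^2)$ and $|q|\le k_\delta+|\tq|$. Hence there is a continuous nondecreasing function $\psi\ge1$ such that, with $\Psi(\tau):=\tau\psi(\tau)$,
\[
V\le\Psi(|x|),\qquad |x|\le\Psi(V).
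\]
This proves item 3. Integrating \eqref{concl},
\[
V(t)\le V(t_\circ)\e^{-\lambda(t-t_\circ)/4}+4\sigma(\|d\|)/\lambda .
\]
So $x$ is bounded. As $L$ stays away from $L_0/2$, the solution exists for all $t\ge t_\circ$.

Finally, $\Psi(\tau_1+\tau_2+\tau_3)\le\sum_i\Psi(3\tau_i)$ for $\tau_i\ge0$, and $\Psi(\epsilon\tau)\le\epsilon\Psi(\tau)$ for $\epsilon\in[0,1]$. Thus \eqref{iss} holds with
\[
\sigma_1(\tau):=\Psi(3\Psi(\tau)),\qquad \sigma_2(\tau):=\Psi(12\sigma(\tau)/\lambda).
\]
Estimate \eqref{pos} follows from \eqref{concl}, since $|\tq|\le Z\le V$. Under Assumption~\ref{ass2}, $K_*$ is a constant determined by the bounds, and the last assertion follows from \eqref{tuning}.
\end{proof}

\section{Systems with noisy measurements}\label{sec:noise}

Suppose now that the sensor returns $q+\nu$, so that $\tq$ is replaced by $\tq+\nu$ throughout \eqref{ctrl}. The noise $\nu$ need not be continuous. Because $\dot L$ is quadratic in $L$, one might fear that noise makes the gain escape during a large transient. The dead zone in $\kappa$ prevents this for all initial states at once.

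\begin{theorem}\label{thm:noise}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold. Choose the gains as in Theorem~\ref{thm:main}, with $B=I$ and constant $\gamma$. There are $\nu^*,c_\nu>0$ and $\sigma_1,\sigma_2\in\Kinf$ such that, for every admissible reference, every initial state, every bounded $d$ and every $\nu$ with $\|\nu\|\le\nu^*$, the solution exists for $t\ge t_\circ$ and
\begin{equation}\label{issnoise}
|x(t)|\le\sigma_1(|x(t_\circ)|)\,\e^{-\lambda(t-t_\circ)/4}+\sigma_2(\|d\|)+c_\nu\|\nu\| .
\end{equation}
The threshold $\nu^*$ does not depend on $L_0$.
\end{theorem}

\begin{proof}
We keep the definitions \eqref{scaled}, written with the true error $\tq$, and apply Lemma~\ref{lem:V} to $|\tq|$ and $S$ shifted by the noise level.

\emph{Effect of the noise.} We now have $\vartheta_i/L^{i+1}=\theta_i+a_0\cdots a_i\,\nu$. Hence
\[
1+\kappa=\max\{1,\gamma H_\nu^2\}\quad\text{for some } H_\nu\ge0 \text{ with } |H_\nu-H|\le c_1|\nu| .
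\]
The equation for $\theta_0'$ acquires the term $-a_0(a_0+\omega-2\lambda/L)\nu$. Those for $\eta_i'$ and $y_m'$ acquire terms bounded by $K|\nu|$. So \eqref{X}--\eqref{bounds} remain valid, and the bound \eqref{p} increases by $K(1+\kappa)|\nu|$. By Lemma~\ref{lem:S}, inequality \eqref{S2} holds with the additional term $K_3(1+\kappa)L|\nu|(1+S)$, where $K_3\ge1$ is a constant. Define
\[
\nu^*:=\frac{c_0}{2c_2K_3\sqrt\gamma},\qquad \bar\nu:=\frac{K_3\|\nu\|}{c_0}.
\]
If $\|\nu\|\le\nu^*$, then
\begin{equation}\label{nubar}
\|\nu\|\le\bar\nu\le\frac1{2c_2\sqrt\gamma}\le1 .
\end{equation}
In particular $c_1\sqrt\gamma\,|\nu|\le1$, so \eqref{H} holds. The additional term is at most $(1+\kappa)c_0L(\bar\nu+S)$. The derivation of \eqref{S3} therefore gives $w\le16\ep_1(1+\kappa)$ and
\begin{equation}\label{S4}
\dot S\le(1+\kappa)\big(-2c_0LS+4\ep_1|\tq|+c_0L\bar\nu\big)+\tfrac12w|d|(1+S^{1-\beta}).
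\end{equation}

\emph{Verification of \eqref{hyp}.} Let
\[
v_1:=\big(|\tq|-L\bar\nu/\lambda\big)_+,\qquad v_2:=(S-\bar\nu)_+ .
\]
Where $v_1>0$, the inequality $\dot L\ge-\lambda L$ gives
\[
\dot v_1\le-2\lambda|\tq|+LS+L\bar\nu\le-2\lambda v_1-2L\bar\nu+L(v_2+\bar\nu)+L\bar\nu,
\]
which is \eqref{hyp:a}. Where $v_2>0$, substitute $S=v_2+\bar\nu$ and $|\tq|\le v_1+L\bar\nu/\lambda$ in \eqref{S4}. The coefficient of $(1+\kappa)L\bar\nu$ is $-c_0+4\ep_1/\lambda\le0$, and $1+S^{1-\beta}\le2(1+v_2^{1-\beta})$. This gives \eqref{hyp:b}. Condition \eqref{hyp:c} holds because $K_*$ is constant and $|\theta|\le c_1(Z+1)$. If $\kappa>0$, then by \eqref{nubar}
\[
1<\sqrt\gamma\,H_\nu\le\sqrt\gamma\,\big(|\tq|/L+c_1S+c_1\bar\nu\big)\le c_2\sqrt\gamma\,\big(\cD/L+\bar\nu\big)\le c_2\sqrt\gamma\,\cD/L+\tfrac12 .
\]
Hence $L\le2c_2\sqrt\gamma\,\cD$, which gives \eqref{hyp:d}.

\emph{Conclusion.} By Lemma~\ref{lem:V}, the shifted function $V$ satisfies \eqref{concl}. It does not exceed the unshifted one, so $V\le\Psi(|x|)$. We have $|\tq|\le Z+L\bar\nu/\lambda$ and $|X|\le Z+\bar\nu$. So \eqref{compare} gives $|x|\le\Psi(V+\bar\nu)$, after enlarging $\psi$ independently of $\nu$. The last lines of the proof of Theorem~\ref{thm:main} now give completeness and \eqref{issnoise}, since $\Psi(3\bar\nu)\le3\psi(3)\bar\nu$.
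\end{proof}

\section{Discussion and open problems}\label{sec:disc}

Skew-symmetry is essential at one point of the proof, the cancellation \eqref{cancel}. Geometrically, it says that free motion follows the geodesics of the metric $D$ at constant speed. The quadratic terms thus cannot make the velocity escape before $L$ has had time to grow. Passivity of the map from $u$ to $\dot q$ is never used, which is why the length of the actuator chain does not matter.

Geodesics also explain why a fixed bandwidth fails. Along a closed geodesic the system moves arbitrarily fast, without any force, while its position stays bounded. Take $n=2$, $g=0$, $f_i=0$ and
\begin{equation}\label{ex}
D(q)=h(|q|^2)I,\quad C(q,y)=h'(|q|^2)\big[(q^\top y)I+yq^\top-qy^\top\big],\quad h(\rho)=1+\frac{\sin\rho}\rho ,
\end{equation}
where $h'=dh/d\rho$. We have $\frac34\le h\le2$, and $h'$ and $h''$ are $O(1/\rho)$ at infinity. So this plant satisfies our two assumptions and the assumptions on the model in \cite{L13}. Identify $\R^2$ with $\mathbb C$ and let $j^2=-1$. Any motion $q=q_\circ\e^{j\Omega t}$ with $|q_\circ|^2=\rho$ satisfies
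\begin{equation}\label{circle}
D(q)\ddot q+C(q,\dot q)\dot q=-\Omega^2(h+\rho h')\,q=-\Omega^2(1+\cos\rho)\,q .
\end{equation}
Zhao, Zhu and Guo \cite{ZZG} use circular motions of a similar plant to show that PID control with scalar gains cannot regulate it globally.

\begin{proposition}\label{prop}
For the plant \eqref{ex} the following hold, with $d=0$ and $\nu=0$ unless stated otherwise.
\begin{enumerate}
\item Let $m=0$, and consider the controller of \cite[Theorem 4]{L13},
\[
u=-k_p\tq-k_d\vartheta+D(q)\ddot q_d+C(q,\dot q_d)\dot q_d,\qquad \dot\vartheta=-a\vartheta+b\dot\tq .
\]
For all $a,b,k_p,k_d,k_\delta>0$ there are a smooth admissible reference and a solution with $|\tq(t)|\ge\sqrt\pi$ for all $t$.
\item Let $m\ge1$ and $q_d=0$. No finite-dimensional linear time-invariant controller with scalar gains makes the origin globally asymptotically stable, even if it measures the $\xi_i$ as well as $q$.
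\item Let $q_d=0$. Suppose that, from some fixed initial state, the controller and actuators respond to the positions $\sqrt\pi\,\e^{j\Omega t}$ with a force $\xi_1$ that is bounded uniformly in $t$ and $\Omega$. Then the closed loop is not ISS with respect to $d$.
\item For $q_d=0$, no controller that measures only $q+\nu$ achieves \eqref{issnoise} for all $\nu$ with $\|\nu\|\le\sqrt\pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Write $k_p+k_db\,j\Omega/(j\Omega+a)=T_1+jT_2$. As $\Omega\to\infty$, $T_1\to k_p+k_db$ and $T_2=O(1/\Omega)$. We look for a solution with $q=\sqrt\rho\,\e^{j\Omega t}$ and $\rho\in[\pi,2\pi]$, with the filter in steady state, for the reference $q_d=-j\epsilon q$ with $\epsilon$ real. Then $\tq=(1+j\epsilon)q$, $\dot q_d=\epsilon\Omega q$ and $\ddot q_d=j\epsilon\Omega^2q$. By \eqref{circle}, the closed-loop equation reduces to
\[
\epsilon=\frac{T_2}{\Omega^2h(\rho)-T_1},\qquad \Omega^2(1+\cos\rho)=T_1-\epsilon T_2-\epsilon^2\Omega^2\rho h'(\rho).
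\]
For large $\Omega$ the first equation defines a continuous function $\epsilon(\rho)=O(\Omega^{-3})$. The right side of the second then tends to $k_p+k_db>0$, uniformly in $\rho$. Its left side runs from $0$ to $2\Omega^2$, so a root $\rho$ exists. The reference and its first two derivatives are $O(1/\Omega)$, hence bounded by $k_\delta$ for large $\Omega$.

2. The controller and the actuators form a strictly proper linear system from $q$ to $\xi_1$, which acts in the same way on both coordinates. For $\mu\in(0,2]$, let $\mathcal A_\mu$ be the matrix of its interconnection with the scalar system $\mu\ddot q=\xi_1$.

Suppose that some $\mathcal A_\mu$ has an eigenvalue $j\Omega$, and take a corresponding complex exponential solution. If its $q$-component is nonzero, scale it so that $|q|^2\in[\pi,2\pi]$ and $1+\cos|q|^2=\mu$. In either case, by \eqref{circle}, it solves the nonlinear closed loop and has constant nonzero norm.

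Otherwise, the number of eigenvalues in the open right half-plane is the same for all $\mu\in(0,2]$. The eigenvalues are the roots of $\mu s^2p_1(s)-p_2(s)$, where $\deg p_2<\deg p_1$, and $p_2\ne0$ because $0$ is not a root. As $\mu\to0$, at least three roots tend to infinity along equally spaced directions, so one has positive real part. Thus $\mathcal A_2$, which is the linearization at the origin, has an unstable eigenvalue.

3. By \eqref{circle}, $q=\sqrt\pi\,\e^{j\Omega t}$ is a closed-loop motion for the disturbance $d_0=-\xi_1$, with the other $d_i$ zero. This disturbance is bounded independently of $\Omega$, whereas $|\dot q|\equiv\sqrt\pi\,|\Omega|$.

4. Take the same motion, $\nu=-q$, and the controller and actuators at their equilibrium. The measurement is identically zero, so no force is applied. The motion persists for every $\Omega$.
\end{proof}

Item 1 contradicts \cite[Theorem 4]{L13}, since the gains are arbitrary. Item 2 contradicts \cite[Theorem 5]{L13}, whose controller is linear with scalar gains when $q_d=0$ and $g=0$. Both proofs there rest on inequality (22) of that paper, which bounds $|\dot\tq|$ by an affine function of $|\vartheta|$ independently of the initial state. Fast motions near the circle $|q|^2=\pi$ violate such a bound. Item 3 applies to any controller whose force is a continuous function of $q$ and of the states of stable linear filters driven by $q$. Item 4 shows that Theorem~\ref{thm:noise} needs some threshold.

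Three questions remain open here. First, the gains produced by the proof grow quickly with $m$, and we have not tried to make them, or the transient inputs, small. Second, we have no global noise margin without Assumption~\ref{ass2}. Third, the least possible growth of the overshoot $\sigma_1$, as a function of $m$, is not determined by our argument.

\section{Conclusions}\label{sec:concl}

For fully actuated Lagrangian systems that satisfy Assumption~\ref{ass1}, approximate differentiators with one adjustable bandwidth and sufficiently large gains achieve global input-to-state stable tracking from positions alone, through an unmeasured actuator chain of any length. The proof provides a strict Lyapunov function, built from a quadratic form, the energy and a bounded corrector. Under uniform bounds on the model, the same controller tolerates small measurement noise from every initial state. Closed geodesics show why the bandwidth has to vary and why the noise has to be limited.

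\end{document}
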